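\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{exam}{Example}

\newcommand{\lo}{\underline{l}}
\newcommand{\hi}{\overline{l}}

\title{\textsc{Worst-case bounds in round-robin service with packet curves}\\
A Linear Programming Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one non pre-emptive server shared under plain, weighted or interleaved round-robin. The flows have $(\sigma,\rho)$ arrival curves, the server has a convex piecewise affine strict service curve, and packet lengths obey packet curves that stay within bounded distance of linear functions. First, we obtain a residual strict service curve and a delay bound from linear programs with $O(n^2)$ variables, for $n$ flows. Second, when every burst parameter is at least fourteen rounds of data, we prove that both are optimal up to an additive constant. The constant depends on the rates, the weights and the packet curves, but not on the bursts or the latencies. Third, under the same assumption, we give in closed form the best residual rate and the set of flows with bounded delay. Finally, we show that computing the worst-case delay exactly is NP-hard.
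\end{abstract}

\textbf{Keywords} Network Calculus, Packet Curves, Round-Robin, Linear Programming.

\section*{Introduction}

Farhi and Gaujal~\cite{FG10} introduced \emph{packet curves} in order to compute residual services when packet lengths vary; see also~\cite{BFG12}. Their main theorem \cite[Theorem~3]{FG10} converts the aggregate service into packets, shares these among the flows, and converts each share back into data. Its round-robin case \cite[Theorem~6]{FG10} describes the output ports of a wormhole switch. The two conversions can lose a factor as large as the ratio of the extreme packet lengths. In this article we ask for the best guarantee that round-robin actually offers.

When nothing is known about the arrivals of the other flows, better curves are given in \cite[Section~8.2.4]{BBC18}. For minimum and maximum packet lengths, Tabatabaee, Le~Boudec and Boyer~\cite{TLB21} determined the best strict service curves of weighted and interleaved round-robin in that case. When arrival curves are known, the best curve is available for the fluid discipline GPS~\cite{PG93,BL18}, where the worst case has all flows greedy from an empty system. Bouillard~\cite{Bou21} extended the GPS bounds to bandwidth-sharing policies, and Tabatabaee and Le~Boudec~\cite{TL21} improved them for deficit round-robin by iterating output bounds.

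Varying packet lengths make round-robin harder than these policies, because a flow can build a backlog with short packets and release it with long ones. A direct transfer of the GPS formula by Constantin, Nikolaus and Schmitt had to be corrected~\cite{CNS22}. Their erratum, and Bouillard's analysis of imperfect bandwidth sharing~\cite{BouImp}, are the works closest to ours. Both derive service guarantees from the arrival curves of the other flows. To our knowledge, no matching worst-case trajectories were known.

We give bounds together with such trajectories, for $(\sigma,\rho)$ arrivals, a convex piecewise affine strict service curve, and the packet constraints of Section~\ref{sec:pc}. The main point is that the whole past of a backlog period can be replaced by $n$ phases of constant rates, whose order is known in advance. This gives a linear program, whose value is a valid bound at any load. If every burst parameter is at least fourteen rounds of data, no bound based on the same information is better by more than a constant independent of the bursts and latencies (Theorem~\ref{main}). Example~\ref{exrate} shows a gain of an unbounded factor over~\cite{FG10}. Example~\ref{exdelay} shows a gain proportional to the bursts over schemes based on output bounds, even if they are given the best output curves. It also shows that the greedy scenario is not the worst one.

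We borrow the round counter, and the ordering of the flows by rate over weight, from GPS analysis~\cite{PG93}. Encoding worst-case trajectories by linear programs is due to Bouillard, Jouhet and Thierry~\cite{BJT10}. We treat one server only, and do not address the FIFO input ports or the back-pressure modelled in~\cite{FG10}.

\section{Round-robin service}

There are $n$ flows, each with its own first-come first-served queue. Packets arrive whole, and finitely many arrive in any bounded interval. The scheduler has a cyclic table of \emph{slots}, of which $w_j\geq1$ belong to flow $j$. As long as some queue is non-empty, a pointer visits the slots in order.
\begin{itemize}
\item If the owner of the slot has a packet, possibly one arriving at that instant, then its first packet is sent entirely before the pointer moves on.
\item Otherwise the slot is skipped in zero time.
\end{itemize}
A \emph{round} is one pass through the table. Plain, weighted and interleaved round-robin correspond to particular tables.

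\section{Network calculus}

We use the usual notions~\cite{BBC18}. Let $A_j(t)$ and $\bar A_j(t)$ be the amounts of data of flow $j$ that arrive and leave before time $t$. The system starts empty, $A_j$ is left-continuous, and $\bar A_j$ is continuous. For any function $f$ we write $f(s,t)=f(t)-f(s)$. Flow $j$ is \emph{backlogged} on an interval if $A_j>\bar A_j$ there. A curve $\omega_j$ is a \emph{strict service curve} for it if $\bar A_j(s,t)\geq\omega_j(t-s)$ whenever it is backlogged on $(s,t)$.

The aggregate of the flows has the strict service curve
$$\omega(t)=\max_g R_g(t-T_g)^+,$$
with finitely many $R_g>0$ and $T_g\geq0$. We denote by $R$ the largest rate and by $T$ the corresponding latency. The arrivals satisfy
$$A_j(t+)-A_j(s)\leq\sigma_j+\rho_j(t-s),\qquad s\leq t.$$
A flow whose arrivals are unknown is given $\sigma_j=\infty$ and $\rho_j=0$, and is called \emph{unconstrained}. We do not assume that $\sum_j\rho_j\leq R$.

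\section{Packet curves}\label{sec:pc}

Each flow $j$ has a set of allowed sequences of packet lengths. We assume that there are $0<\lo_j\leq\hi_j$ and $\epsilon_j\geq0$ such that:
\begin{itemize}
\item[(H1)] any $m$ consecutive packets have a total length in $[m\lo_j-\epsilon_j,\;m\hi_j+\epsilon_j]$;
\item[(H2)] every sequence of lengths in $[\lo_j,\hi_j]$ is allowed.
\end{itemize}
Minimum and maximum lengths give the case $\epsilon_j=0$. More generally, $\pi$ and $\Pi$ are minimum and maximum \emph{packet curves}~\cite{FG10} if the number of packets ending in any stretch $(z,z+x]$ of the data lies between $\pi(x)$ and $\Pi(x)$.

\begin{prop}
Let $\pi$ and $\Pi$ be integer valued, with $x/\hi-\kappa\leq\pi(x)\leq x/\hi$ and $x/\lo\leq\Pi(x)\leq x/\lo+\kappa$, where $0<\lo\leq\hi$. Then the sequences that they allow satisfy (H1) and (H2), with $\epsilon=\kappa\hi$.
\end{prop}
\begin{proof}
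If $m$ consecutive packets have total length $x$, then $\pi(x)\leq m\leq\Pi(x)$, which gives (H1). If all lengths lie in $[\lo,\hi]$, then a stretch of length $x$ contains between $\lfloor x/\hi\rfloor$ and $\lceil x/\lo\rceil$ packet ends, which gives (H2).
\end{proof}

This covers the piecewise affine packet curves of~\cite{FG10} with finitely many pieces, rounded to integers. Note that $\lo$ and $\hi$ are extreme \emph{mean} lengths. We set
$$a_j=w_j\lo_j,\qquad b_j=w_j\hi_j,\qquad h_j=b_j+\epsilon_j,\qquad h=\sum_jh_j,\qquad B=\sum_jb_j.$$
The amount $B$ is what we call one round of data. A trajectory is \emph{admissible} if it satisfies all the constraints above.

Let $V(t)$ be the number of rounds begun before time $t$. The following count is standard; compare \cite[Section~8.2.4]{BBC18}.

\begin{prop}\label{clock}
We have $\bar A_j(s,t)\leq b_jV(s,t)+h_j$. If flow $j$ is backlogged on $(s,t)$, then also $\bar A_j(s,t)\geq a_jV(s,t)-h_j$.
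\end{prop}
\begin{proof}
Data sent during $[s,t)$ belongs to a round begun in $[s,t)$ or to the preceding round. If flow $j$ is backlogged on $(s,t)$, its queue is non-empty throughout $[s,t)$. Then each round begun in $[s,t)$, except perhaps the last, sends $w_j$ of its packets before $t$. We conclude by (H1).
\end{proof}

\section{Non pre-emptive service}

Let $\theta_j=\rho_j/a_j$. When rounds are more frequent than $\theta_j$, flow $j$ keeps up with its arrivals even with short packets. We number the flows so that
$$\theta_1\geq\dots\geq\theta_n\geq\theta_{n+1}:=0,$$
and we fix a flow of interest $i$.

\subsection{Plans}

A plan has $n+1$ consecutive phases. Phase $k$ lasts $t_k$, contains $v_k$ rounds, and sends $y_{jk}$ data of flow $j$. The last phase stands for an interval on which flow $i$ is backlogged, and the others stand for its past. For $k\leq n$ we put
$$m_{jk}=a_jv_k\quad\text{if } j\leq k,\qquad m_{jk}=\rho_jt_k\quad\text{if } j>k.$$

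\begin{defi}
Let $\sigma=(\sigma_j)_j$ and $\eta$ be non-negative. A \emph{$(\sigma,\eta)$-plan} is a family of non-negative reals $t_k,v_k,y_{jk}$ such that
\begin{align}
&\theta_{k+1}t_k\leq v_k\leq\theta_kt_k, && k\leq n,\label{P1}\\
&y_{jk}\geq m_{jk}, && k\leq n,\label{P2}\\
&y_{jk}\leq b_jv_k,\qquad y_{i,n+1}=a_iv_{n+1}, && k\leq n+1,\label{P3}\\
&\textstyle\sum_{k\leq q}y_{jk}\leq\sigma_j+\rho_j\sum_{k\leq q}t_k, && q\leq n+1,\label{P4}\\
&\textstyle\sum_{k=p}^q\sum_jy_{jk}\geq\omega\big(\sum_{k=p}^qt_k\big)-\eta, && p\leq q\leq n+1.\label{P5}
\end{align}
It is a \emph{delay plan} if moreover
\begin{equation}\label{P6}
\textstyle\sum_{k\leq n+1}y_{ik}\leq\sigma_i+\rho_i\sum_{k\leq n}t_k.
\end{equation}
We denote by $W_i(t;\sigma,\eta)$ the minimum of $y_{i,n+1}$ over the plans with $t_{n+1}=t$, and by $\Delta_i(\sigma,\eta)$ the supremum of $t_{n+1}$ over the delay plans.
\end{defi}

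Both are values of linear programs, since (\ref{P5}) is one linear inequality for each piece of $\omega$. The second program admits the zero plan. We use the first only when $\sigma_i=\infty$. It is then feasible: take $t_{n+1}=t$, $y_{i,n+1}=a_iv_{n+1}=\omega(t)$, and all other variables zero. Note that (\ref{P1}) gives $m_{jk}=\min(a_jv_k,\rho_jt_k)$.

A real trajectory need not satisfy (\ref{P2}) phase by phase. The next result shows that a cumulative version is enough.

\begin{prop}[Rearrangement]\label{rearr}
Suppose that non-negative $t_k,v_k,y_{jk}$ satisfy (\ref{P1}), (\ref{P3}), (\ref{P4}), (\ref{P5}) and
\begin{equation}\label{P2w}
\textstyle\sum_{k\leq q}y_{jk}\geq\sum_{k\leq q}m_{jk},\qquad q\leq n.
\end{equation}
Then there is a $(\sigma,\eta)$-plan with the same $t_k$, $v_k$, $y_{j,n+1}$ and $\sum_{k\leq n}y_{jk}$.
\end{prop}
\begin{proof}
A phase $k\leq n$ with $t_k=0$ has $v_k=y_{jk}=0$, and we ignore it. For the other phases $k\leq n$, put $\nu_k=v_k/t_k$ and $d_{jk}=y_{jk}/t_k$. By (\ref{P1}), $\nu_k$ is non-increasing in $k$.

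The arrays $y$ that satisfy the hypotheses, with the listed quantities fixed, form a compact set. Choose one that minimizes $\Psi=\sum_j\sum_{k\leq n}t_kd_{jk}^2$. Suppose that (\ref{P2}) fails for a flow $j$, and let $k$ be the first phase where it does. By (\ref{P2w}), there is a phase $k'$ just before $k$, and (\ref{P2w}) is strict for $j$ at their common boundary. Moreover
$$d_{jk}<\min(a_j\nu_k,\rho_j)\leq\min(a_j\nu_{k'},\rho_j)\leq d_{jk'}.$$
Move a small amount $\delta$ of flow $j$ from phase $k'$ to phase $k$. This decreases $\Psi$, and preserves non-negativity, (\ref{P3}), (\ref{P4}) and (\ref{P2w}). It remains to deal with (\ref{P5}).
\begin{itemize}
\item Suppose that the total rate is larger in $k'$ than in $k$. At the boundary, the cumulative total then lies strictly above its chord over the two phases, and the move lowers it towards the chord. The value on the chord satisfies (\ref{P5}). Indeed, $\omega$ is convex, so each inequality involving this boundary follows by averaging the inequalities for the two neighbouring boundaries. Hence (\ref{P5}) holds for small $\delta$.
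\item Otherwise some flow $j'$ has $d_{j'k'}<d_{j'k}$. Move also $\delta$ of flow $j'$ from $k$ to $k'$. This restores the totals, decreases $\Psi$ further, and preserves non-negativity and (\ref{P2w}). It preserves (\ref{P3}), because $d_{j'k'}<d_{j'k}\leq b_{j'}\nu_k\leq b_{j'}\nu_{k'}$. At the boundary, the cumulative data of $j'$ lies strictly below its chord. Both ends of the chord satisfy the affine bound (\ref{P4}), so this bound is strict at the boundary and is preserved too.
\end{itemize}
Both cases contradict the minimality of $\Psi$.
\end{proof}

\subsection{From trajectories to plans}

We write $\sigma^+=(\sigma_j+2h_j)_j$.

\begin{prop}\label{upper}
Let flow $i$ be backlogged on $(s,t)$ in an admissible trajectory. Then there is a $(\sigma^+,h)$-plan with $t_{n+1}=t-s$ and $y_{i,n+1}=\bar A_i(s,t)+h_i$. If $\bar A_i(t)\leq A_i(s+)$, it can be taken to be a delay plan.
\end{prop}
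\begin{proof}
\emph{The phases.} Let $s_0$ be the last instant $u\leq s$ at which $A_j(u)=\bar A_j(u)$ for all $j$. Let $E$ be the finite set formed by $s_0$, $s$ and the arrival instants between them. For $k\leq n+1$, let $\tau_k$ be the largest maximizer of $V(u)-\theta_ku$ on $E$. Adding a non-decreasing linear function gives
\begin{equation}\label{tau}
V(u)-\theta u\leq V(\tau_k)-\theta\tau_k\qquad\text{for } \theta\leq\theta_k,\ u\in E,\ u\leq\tau_k.
\end{equation}
Hence $\tau_1\leq\dots\leq\tau_{n+1}=s$. Put $\tau_{n+2}=t$ and $t_k=\tau_{k+1}-\tau_k$. For $k\leq n$, put $v_k=V(\tau_k,\tau_{k+1})$. The maximizing properties of $\tau_k$ and $\tau_{k+1}$ give (\ref{P1}).

\emph{Smoothed outputs.} On $E\cup\{t\}$, define
$$D_j(u)=\min\{\bar A_j(u')+b_jV(u',u)\;:\;u'\in E\cup\{t\},\ u'\leq u\}.$$
From Proposition~\ref{clock} and this definition,
\begin{equation}\label{smooth}
\bar A_j-h_j\leq D_j\leq\bar A_j,\qquad 0\leq D_j(u_1,u_2)\leq b_jV(u_1,u_2)\quad(u_1\leq u_2).
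\end{equation}
Let $M_{jp}=\sum_{k<p}m_{jk}$. We claim that, for $p\leq n+1$ and $x\geq\tau_p$,
\begin{equation}\label{key}
M_{jp}+A_j(x+)-D_j(\tau_p)\leq\sigma_j+h_j+\rho_j(x-\tau_1).
\end{equation}
Let $u'$ attain the minimum in $D_j(\tau_p)$, and let $u$ be the last instant not after $u'$ with $A_j(u)=\bar A_j(u)$. Then $u\geq s_0$, and $u$ is either $u'$ or an arrival instant, so $u\in E$. Proposition~\ref{clock} and $b_j\geq a_j$ give $D_j(\tau_p)\geq A_j(u)+a_jV(u,\tau_p)-h_j$. With $f(u)=a_jV(u)-\rho_ju$, we get
$$A_j(x+)-D_j(\tau_p)\leq\sigma_j+h_j+\rho_j(x-\tau_p)+f(u)-f(\tau_p).$$
If $p\leq j$, then $f(u)\leq f(\tau_p)$ by (\ref{tau}), and $M_{jp}=\rho_j(\tau_p-\tau_1)$. If $p>j$, then
$$f(u)-f(\tau_p)\leq f(\tau_j)-f(\tau_p)=\rho_j(\tau_p-\tau_1)-M_{jp}.$$
In both cases (\ref{key}) follows.

\emph{The first $n$ phases.} For $q\leq n+1$ put
$$Y_{jq}=\max_{p\leq q}\{M_{jp}+D_j(\tau_p,\tau_q)\},$$
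and for $k\leq n$ put $y_{jk}=Y_{j,k+1}-Y_{jk}$. We have $Y_{j1}=0$ and $Y_{jq}\geq M_{jq}$, which is (\ref{P2w}). Since $Y_{j,k+1}=\max\{Y_{jk}+D_j(\tau_k,\tau_{k+1}),\,M_{j,k+1}\}$, we also have
$$D_j(\tau_k,\tau_{k+1})\leq y_{jk}\leq\max\{D_j(\tau_k,\tau_{k+1}),\,m_{jk}\}\leq b_jv_k.$$

\emph{The last phase.} Put $y_{j,n+1}=D_j(s,t)$ for $j\neq i$, and $y_{i,n+1}=a_iv_{n+1}=\bar A_i(s,t)+h_i$. Proposition~\ref{clock} gives $v_{n+1}\geq V(s,t)$, so (\ref{P3}) holds. Every $y_{jk}$ is at least $D_j(\tau_k,\tau_{k+1})$, and the aggregate is backlogged on $(s_0,t)$. Thus (\ref{smooth}) gives (\ref{P5}) with $\eta=h$.

Inequality (\ref{key}) with $x=\tau_{q+1}$ gives (\ref{P4}), except for $j=i$ and $q=n+1$. In that case, since $D_i(s)\leq\bar A_i(s)$,
$$\sum_{k\leq n+1}y_{ik}\leq\max_{p\leq n+1}\{M_{ip}+\bar A_i(t)-D_i(\tau_p)\}+h_i.$$
So (\ref{key}) with $x=t$ gives (\ref{P4}) for $\sigma^+$. If $\bar A_i(t)\leq A_i(s+)$, then (\ref{key}) with $x=s$ gives (\ref{P6}) for $\sigma^+$. We conclude by Proposition~\ref{rearr}.
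\end{proof}

\subsection{From plans to trajectories}

We write $c=14B$.

\begin{prop}\label{lower}
Consider a $(\sigma,0)$-plan with $t_{n+1}>0$. Suppose that $\sigma_i=\infty$ or that it is a delay plan. Then there is a trajectory, admissible for the bursts $\sigma_j+c$, and an interval $(s,e)$ of length $t_{n+1}$, such that $\bar A_i(s,e)\leq y_{i,n+1}+c$ and some packet of flow $i$ arrives by time $s$ and leaves after time $e$.
\end{prop}
\begin{proof}
\emph{Step 1: a fluid trajectory.} Put $s_j=\sum_{k<j}t_k$, $s=s_{n+1}$ and $e=s+t_{n+1}$. On $[0,s]$, let $U$ and $Y_j$ interpolate linearly the cumulative sums of the $v_k$ and of the $y_{jk}$.

In the last phase we use the max-min fair share, as in~\cite{BL18}. Let $X_j=\sigma_j+\rho_js-Y_j(s)\geq0$ and $\lambda=\sum_jy_{j,n+1}/t_{n+1}$. For $0\leq u\leq t_{n+1}$, let $\phi(u)\geq0$ be the unique solution of
$$a_i\phi+\sum_{j\neq i}\min(b_j\phi,\;X_j+\rho_ju)=\lambda u.$$
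Put $U(s+u)=U(s)+\phi(u)$, and let $Y_j(s,s+u)$ be the term of flow $j$ on the left side. Explicitly,
$$\phi(u)=\max_{M}\frac{\lambda u-\sum_{j\in M}(X_j+\rho_ju)}{a_i+\sum_{j\notin M,\,j\neq i}b_j},$$
where $M$ runs over the sets of constrained flows other than $i$. So $\phi$ is convex and piecewise affine. It is non-decreasing, since $\phi\geq0=\phi(0)$. By (\ref{P3}) and (\ref{P4}), $\phi(t_{n+1})\leq v_{n+1}$, and hence $Y_i(s,e)\leq y_{i,n+1}$.

For $j\neq i$, the convex function $b_j\phi(u)-X_j-\rho_ju$ is non-positive exactly on an interval $[0,u_j]$, and increases after it. Put $u_i=t_{n+1}$, and $I_j=[s_j,s+u_j]$ for every $j$. The following properties hold on $[0,e]$.
\begin{itemize}
\item[(a)] $0\leq dY_j\leq b_j\,dU$ everywhere, and $dY_j\geq a_j\,dU$ on $I_j$.
\item[(b)] $Y_j(u)\leq\sigma_j+\rho_ju$. For flow $i$ in the last phase, this follows from the convexity of $\phi$ and the bounds at both ends.
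\item[(c)] $Y_j(u)\geq\rho_ju$ before $I_j$. If $e\notin I_j$, then $Y_j(u)=\sigma_j+\rho_ju$ from the end of $I_j$ on.
\item[(d)] $\sum_jY_j(u,u')\geq\omega(u'-u)$ for $u\leq u'$. Indeed, when $u$ and $u'$ each stay in one phase, the difference of the two sides is concave in $(u,u')$. It is non-negative at the vertices of that region, by (\ref{P5}).
\end{itemize}
By (a), we can write $Y_j=F_j\circ U$, where $F_j$ has slopes in $[0,b_j]$. Extend $F_j$ beyond $U(e)$ with slope $a_j$. Put $J_j=U(I_j)$ if $e\notin I_j$, and $J_j=[U(s_j),\infty)$ otherwise. The slope of $F_j$ is at least $a_j$ on $J_j$. Every $J_j$ contains $U(s)$. Moreover $J_1\supseteq[0,U(s)]$ and $J_i\supseteq[U(s),\infty)$.

\emph{Step 2: the packets.} We cut the sequence of visited slots into \emph{turns}. Turn $0$ ends with the first slot of flow $1$. Each later turn is one pass through the table, except that turn $r_*=\lfloor U(s)\rfloor+1$ is prolonged up to and including the next slot of flow $i$. We call turn $r\geq1$ \emph{full for $j$} if $[r-1,r]$ meets $J_j$. The turns full for $j$ are consecutive and include $r_*$.

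We define amounts $z_{jr}$, $r\geq1$, by induction. Let $\delta=F_j(r)-\sum_{r'<r}z_{jr'}$. If turn $r$ is full for $j$ or if $\delta>0$, put $z_{jr}=\max(a_j,\delta)$. Otherwise put $z_{jr}=0$. The excess $g_r=\sum_{r'\leq r}z_{jr'}-F_j(r)$ stays non-negative, so $\delta\leq b_j$ and $z_{jr}\in\{0\}\cup[a_j,b_j]$.

In a turn that is not full, $g_r\leq\max(g_{r-1},a_j)$. In a full turn, $g_r=(g_{r-1}+a_j-F_j(r-1,r))^+$. This is at most $g_{r-1}$ if $[r-1,r]\subseteq J_j$. There are at most two other full turns, and each adds at most $a_j$. Hence $g_r\leq3a_j$.

The \emph{batch} of flow $j$ in turn $r$ consists of $w_j$ packets of length $z_{jr}/w_j$, and is empty if $z_{jr}=0$. We add one packet of length $\lo_1$ for the last slot of turn $0$, and one of length $\lo_j$ for each slot of flow $j$ in the prolongation of turn $r_*$. These lengths are allowed by (H2). Each batch of flow $j$ has size at most $2b_j$, and the total $Z_{jr}$ of its batches up to turn $r$ satisfies
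\begin{equation}\label{Z}
F_j(r)\leq Z_{jr}\leq F_j(r)+5a_j,\qquad r\geq0.
\end{equation}
We put $Z_{j,-1}=0$. The last slot of every turn has a packet: it belongs to flow $1$ before turn $r_*$, and to flow $i$ from turn $r_*$ on.

\emph{Step 3: the dates.} Time starts at $-5B/R$. The cumulative output of the server is the continuous function $C$ that equals $5B+\sum_jY_j$ on $[0,e]$ and has slope $R$ elsewhere, until the system finally empties. It satisfies the strict service curve, by (d) and because $\omega$ is $R$-Lipschitz.

Let $\xi_r$ be the first instant at which $C$ reaches $\sum_jZ_{j,r-1}$. Turn $r$ is meant to occupy $[\xi_r,\xi_{r+1})$. By (\ref{Z}), $U(u)\geq r-1$ implies $\xi_r\leq u$. So the first turn full for $j$ starts by time $s_j$, and the turn $r_e$ that contains $e$ satisfies $r_e\geq r_*$.

The batch of flow $j$ in turn $r$ arrives at time $\xi_r$, with two exceptions.
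\begin{itemize}
\item If turn $r$ is full for $j$, the batch arrives at the first instant $u\geq s_j$ with $\rho_ju\geq Z_{j,r-1}$, when there is such an instant before $\xi_r$.
\item The batches of flow $i$ in turns $r\leq r_e$ that would still arrive after $s$ arrive at $s$.
\end{itemize}
Batches due after $e$ are discarded.

These rules preserve the order of the batches of each flow. A batch is early only if its turn is full, and it then arrives no earlier than the start of the first full turn of its flow. So, by induction on $r\leq r_e$, the batches of turn $r$ are present at time $\xi_r$, and a flow with an empty batch has an empty queue throughout $[\xi_r,\xi_{r+1})$. Every slot of turn $r$ is reached strictly before $\xi_{r+1}$, because the last one sends a packet. The scheduler therefore performs turns $0,\dots,r_e$ as intended. The last packet of turn $r_e$ belongs to flow $i$, arrives by time $s$, and leaves after $e$.

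\emph{Step 4: the bounds.} Let $u\in[0,e]$ lie in turn $r$. Then $r\geq1$, and (\ref{Z}) gives $0\leq\bar A_j(u)-F_j(r-1)\leq6b_j$. Summing over $j$,
$$-5B\leq\sum_j\big(F_j(U(u))-F_j(r-1)\big)\leq B.$$
All terms of this sum have the same sign, so each lies in $[-5B,B]$. Hence
\begin{equation}\label{track}
-B\leq\bar A_j(u)-Y_j(u)\leq11B.
\end{equation}
In particular $\bar A_i(s,e)\leq y_{i,n+1}+12B$. We now prove that, on $[0,e]$,
\begin{equation}\label{arr}
\rho_ju-B\leq A_j(u+)\leq\sigma_j+\rho_ju+13B.
\end{equation}

For the upper bound, consider the last batch of flow $j$ that has arrived by time $u$, and let $r$ be its turn. Unless it was moved to $s$, we have $Z_{j,r-1}\leq\max(\bar A_j(u),\rho_ju)$, and we conclude by (\ref{track}) and (b). If it was moved to $s$, then $j=i$, $u\geq s$, and $A_i(u+)\leq\bar A_i(e)+2b_i\leq Y_i(e)+13B$. We then use (\ref{P6}), or $\sigma_i=\infty$.

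For $u\notin I_j$, the lower bound follows from (c) and (\ref{track}). Let $u\in I_j$. If the batch of some full turn is due after $u$, let $r$ be the first such turn. All earlier batches have arrived, so $A_j(u+)=Z_{j,r-1}>\rho_ju$. Otherwise there are finitely many full turns, so $e\notin I_j$. Then (\ref{Z}) and (c) give $A_j(u+)\geq Y_j(\max I_j)\geq\rho_ju$.

Taking left limits, $A_j(u)\geq\rho_ju-B$ for all $u\leq e$, the case $u\leq0$ being trivial. With (\ref{arr}), this gives the arrival curve $(\sigma_j+14B,\rho_j)$ on intervals ending in $[0,e]$. At most $\sigma_j+13B$ arrives up to time $0$, and nothing arrives after $e$. So it holds on all intervals.
\end{proof}

\subsection{Residual service and delay}

Let $\omega_i^{\rm opt}(t)$ be the infimum of the service of flow $i$, over all admissible trajectories and all intervals of length $t$ on which it is backlogged. This is the largest strict service curve that can be guaranteed. Let $d_i^{\rm opt}$ be the supremum of the delays of its packets. We write $\sigma^-=(\sigma_j-c)_j$.

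\begin{theo}\label{main}
In the model of Sections 1--3, the following holds with a constant $K$ that depends only on the numbers $a_j,b_j,\epsilon_j,\rho_j$ and on the rates $R_g$.
\begin{enumerate}
\item Let flow $i$ be unconstrained. Then
$$\omega_i(t)=\big(W_i(t;\sigma^+,h)-h_i\big)^+$$
is a convex strict service curve for flow $i$. If $\sigma_j\geq c$ for all $j$, then for all $t>0$,
$$\omega_i(t)\leq\omega_i^{\rm opt}(t)\leq W_i(t;\sigma^-,0)+c\leq\omega_i(t)+K.$$
\item Let $\sigma_i<\infty$. Then $d_i=\Delta_i(\sigma^+,h)$ bounds the delay of flow $i$. If $\sigma_j\geq c$ for all $j$, then
$$d_i-K\leq\Delta_i(\sigma^-,0)\leq d_i^{\rm opt}\leq d_i,$$
and in particular $d_i$ is finite exactly when $d_i^{\rm opt}$ is.
\end{enumerate}
\end{theo}
\begin{proof}
Proposition~\ref{upper} shows that $\omega_i$ is a strict service curve. If a packet of flow $i$ arrives at $s$ and has not left by time $t$, then the flow is backlogged on $(s,t)$ and $\bar A_i(t)\leq A_i(s+)$. So the same proposition gives $d_i^{\rm opt}\leq d_i$. Proposition~\ref{lower}, applied to $(\sigma^-,0)$-plans, gives $\omega_i^{\rm opt}(t)\leq W_i(t;\sigma^-,0)+c$ and $\Delta_i(\sigma^-,0)\leq d_i^{\rm opt}$.

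The quantities $t$, $\eta$, $T_g$ and the finite $\sigma_j$ occur only in the right-hand sides of the two programs. Write either program with inequalities only. Its dual polyhedron lies in a non-negative orthant and does not depend on these quantities. The primal is always feasible. So, by duality, either its value is always infinite, which can happen only for $\Delta_i$, or it is an extremum of finitely many fixed linear forms of the right-hand side, one for each dual vertex.

In the latter case the value is Lipschitz in $(\sigma,\eta)$, with a constant that depends only on the constraint matrix. Going from $(\sigma^-,0)$ to $(\sigma^+,h)$ changes each right-hand side by at most $c+2h$. Taking the maximum over the finitely many choices of $i$ and of the unconstrained flows gives $K$. Finally, $W_i$ is a maximum of affine functions of $t$, so $\omega_i$ is convex.
\end{proof}

The maximum of two strict service curves is again one. So $\omega_i$ can be combined with any earlier curve, for instance the staircases of~\cite{TLB21}, which may be better at the scale of a few packets. When all $\sigma_j\geq c$, this gains at most $K$.

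The trajectories of Proposition~\ref{lower} may use a server faster than $R$, as a strict service curve allows. This is unnecessary if $\omega(t)=Rt$ and $\sum_j\rho_j\leq R$. Indeed, we can then lower the $y_{jk}$ towards $m_{jk}$, and scale down $v_{n+1}$ and the $y_{j,n+1}$, until every phase has total rate $R$. In that case Theorem~\ref{main} also holds for a link of constant rate $R$.

\subsection{Guaranteed rate}

For a set $S$ of flows, we write $\rho(S)$, $b(S)$ and $\sigma^+(S)$ for the sums over $S$, and $S^c$ for its complement. Let
$$S_\theta=\{j:\sigma_j<\infty,\ \theta_j\leq\theta\},\qquad H(\theta)=\rho(S_\theta)+\theta\,b(S_\theta^c).$$
Let $\theta^*$ be the largest of $\theta_1,\dots,\theta_{n+1}$ for which $H\leq R$. It exists, since $H(0)=0$. Put $S=S_{\theta^*}$.

\begin{coro}\label{rate}
\begin{enumerate}
\item Let flow $i$ be unconstrained, and let $\gamma=a_i/\big(a_i+b(S^c\setminus\{i\})\big)$. Then
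$$\omega_i(t)\geq\gamma\big[(R-\rho(S))t-RT-h-\sigma^+(S)\big]-h_i.$$
If all $\sigma_j\geq c$, this rate is optimal: $\omega_i^{\rm opt}(t)\leq\gamma(R-\rho(S))t+c$.
\item Every flow of $S$ has bounded delay. If all $\sigma_j\geq c$, no other constrained flow has.
\end{enumerate}
\end{coro}
\begin{proof}
For a plan, we call $x_j=\sum_{k\leq n}(\rho_jt_k-y_{jk})$ the credit of flow $j$.

\emph{The guarantees.} Take a $(\sigma^+,h)$-plan and an index $p$ with $\theta_p=\theta^*$. Put $u=\sum_{k=p}^nt_k$. For $k<p$ we have $v_k\geq\theta^*t_k$, so $y_{jk}\geq\rho_jt_k$ for $j\in S$. For $p\leq k\leq n$ we have $v_k\leq\theta^*t_k$, so the flows of $S^c$ send at most $(R-\rho(S))t_k$. With $t=t_{n+1}$, we obtain from (\ref{P4}), and from (\ref{P5}) on phases $p,\dots,n+1$,
$$R(u+t-T)-h\leq\sigma^+(S)+\rho(S)(u+t)+(R-\rho(S))u+\sum_{j\notin S}y_{j,n+1}.$$
For unconstrained $i$, the last sum is at most $y_{i,n+1}/\gamma$. This gives the first bound.

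In the same way, (\ref{P5}) on phases $p,\dots,n$ gives $\sum_{j\in S}x_j\leq RT+h$. Also $x_j\geq-\sigma_j^+$. For $i\in S$, (\ref{P6}) then gives $y_{i,n+1}\leq\sigma^+(S)+RT+h$. This bounds $v_{n+1}$, and hence $t_{n+1}$, by (\ref{P3}) and (\ref{P5}).

\emph{Optimality.} We use only the phases $k\leq n$ with $\theta_k>\max(\theta^*,\theta_{k+1})$, and we build them in increasing order. In phase $k$, take $v_k=\nu t_k$ with $\theta_{k+1}<\nu<\theta_k$. Give the rate $\min(a_j\nu,\rho_j)$ to the flows of $S_{\theta_k}$, and the rate $b_j\nu$ to the others. As $\nu$ tends to $\theta_k$, the total rate tends to $H(\theta_k)>R$. We fix $\nu$ so that it exceeds $R$.

In this phase the flows with $\theta_j=\theta_k$ gain a positive credit, and the constrained flows with smaller $\theta_j$ keep a zero credit. Those with larger $\theta_j$ gained a positive credit earlier, and it stays positive if $t_k>0$ is small enough. Now scale all the phases by a common factor. The credits of the constrained flows outside $S$ become as large as we wish, those in $S$ stay zero, and the constraints of a $(\sigma^-,0)$-plan hold on phases $1,\dots,n$.

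For item 1, complete the plan with $t_{n+1}=t$ and $a_iv_{n+1}=\gamma(R-\rho(S))t$. Since $H(\theta^*)\leq R$, we have $v_{n+1}\geq\theta^*t$. So we may give $\rho_jt$ to each $j\in S$, and $b_jv_{n+1}$ to each other flow $j\neq i$. The total is then $Rt$. For item 2, with $i\notin S$, let flow $i$ alone send $x_i$ in time $x_i/R$. This shows that $\Delta_i(\sigma^-,0)=\infty$. We conclude by Theorem~\ref{main}.
\end{proof}

The curve of item 1 has the same shape as those of~\cite{BL18,Bou21,CNS22}. The corollary identifies the set $S$ that gives the best valid rate.

\begin{exam}\label{exrate}
Take plain round-robin with four flows and $\omega(t)=t$. Flows 1 and 2 have lengths in $[1,L]$, rate $1/5$ and finite bursts. Flows 3 and 4 have length $1$ and are unconstrained. Then $H(1/5)=4/5$ and $S=\{1,2\}$, so flow 3 is guaranteed the rate $3/10$ for every $L$. The rate given by \cite[Theorem~6]{FG10} is $1/(4L)$. The curves of \cite{BBC18,TLB21}, which do not use the arrival curves, have rate $1/(2L+2)$.
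\end{exam}

\begin{exam}\label{exdelay}
Take plain round-robin with three flows, $\omega(t)=t$ and $i=3$. Flow 1 has lengths in $[1,6]$, flow 2 has length $3$, and flow 3 has length $1$. Let $\rho=(1/2,0,0)$ and $\sigma^-=(0,9N,2N)$, with $N$ large.

In a $(\sigma^-,0)$-plan, phases 2 and 3 are empty. Write $y_j$ and $y'_j$ for the data of phases 1 and 4. We have $y_1+y_1'\leq(t_1+t_4)/2$, $t_1\leq\sum_jy_j$ and $t_4\leq\sum_jy'_j$. Also $y_1\geq y_2/3$ and $y_2'\leq3y_3'$. So every delay plan satisfies
$$t_4\leq y_2+y_3-y_1+2y_2'+2y_3'\leq\tfrac23(y_2+y_2')+6(y_3+y_3')\leq18N.$$
Equality holds for $t_1=4N$, $v_1=N$, $y=(N,3N,0)$, $v_4=2N$ and $y'=(10N,6N,2N)$. The worst-case delay is therefore $18N+O(1)$. Flow 2 spends a third of its burst in advance, so that flow 1 can build a backlog. If instead all flows are greedy from an empty system, the delay $d$ satisfies $d\leq8N+d/2+O(1)$, so it is at most $16N+O(1)$.

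Consider now a scheme that, as in~\cite{TL21}, bounds the joint output of a set $M\subseteq\{1,2\}$ by an arrival curve $\bar\Gamma_M$, and treats the remaining flows as saturated. Up to $O(1)$, it gives flow 3 the service $(t-\bar\Gamma_M(t))/(1+b(\{1,2\}\setminus M))$. With unit packets, flow 1 can reach a backlog of $4N-O(1)$ while the other two send their bursts. Up to $O(1)$, we obtain:
\begin{center}
\begin{tabular}{|c||c|c|}
\hline
$M$ & lower bound on any valid $\bar\Gamma_M(t)$ & delay bound at least\\
\hline
$\emptyset$ & $0$ & $20N$\\
\hline
$\{1\}$ & $\min(t,\,4N+t/2)$ & $24N$\\
\hline
$\{2\}$ & $\min(t,\,9N)$ & $23N$\\
\hline
$\{1,2\}$ & $\min(t,\,9N+t/2)$ & $22N$\\
\hline
\end{tabular}
\end{center}
Every such scheme thus errs by at least $2N-O(1)$, while the error in Theorem~\ref{main} stays bounded.
\end{exam}

\subsection{Exact delays}

Unless P${}={}$NP, no polynomial-time method removes the additive error on the delay altogether.

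\begin{theo}
It is NP-hard to decide whether $d_i^{\rm opt}$ exceeds a given number. This holds even for plain round-robin, $\omega(t)=t$, one packet length per flow, and all $\sigma_j\geq c$.
\end{theo}
\begin{proof}
We reduce from Subset Sum~\cite{GJ79}. We are given positive integers $l_3,\dots,l_n$ with sum $L$, and an integer target $1\leq Q<L$. Put
$$N=42L,\qquad M=42L+2(N-1)L+Q-\tfrac12,\qquad G=(43+2N)L.$$
The table is $1,2,\dots,n$, and $i=1$. Flows 1 and 2 have packet length $L$, with $(\sigma_1,\rho_1)=(NL,0)$ and $(\sigma_2,\rho_2)=(43L-1,1/M)$. Each flow $j\geq3$, called an item, has length $l_j$ and $(\sigma_j,\rho_j)=(Nl_j,0)$. Here $c=42L$, so all $\sigma_j\geq c$.

The arrivals of $43$ packets of flow 2 span a time at least $M$, and those of $44$ packets at least $(L+1)M>G$. Hence a backlog period of the aggregate carries at most $43$ packets of flow 2, and at most $G$ data. We show that $d_1^{\rm opt}>G-Q-1$ if and only if some set $Z$ of items has total length $Q$.

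Suppose that $Z$ exists. One packet of its first item arrives at time $0$. At time $1/4$ come one packet of each other item of $Z$, and $42$ packets of flow 2. The server starts on flow 2 at time $Q$. At time $Q+1/4$ come the $N$ packets of flow 1 and all the remaining item packets. The $(N-1)$-th packet of flow 1 leaves at time $M+1/2$. A last packet of flow 2 arrives at time $M+1/4$, and is sent next. So the $N$-th packet of flow 1 leaves at time $G$, with delay $G-Q-1/4$.

Conversely, let a packet of flow 1 arrive at $s$ and leave at $e$, with $e-s>G-Q-1$. We count only data of the backlog period containing it. More than $G-Q-1\geq G-L$ is sent in $[s,e]$, and so less than $Q+1\leq L$ is sent before $s$. Thus $43$ packets of flow 2 and $N$ packets of flow 1 are sent by time $e$. The latter have all arrived by time $s$, and none has left by then. They are therefore sent at the ends of $N$ consecutive passes $2,\dots,n,1$. The first of them starts after $s$, since otherwise at most $(N-1)L$ item data would be sent in $[s,e]$.

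Hence whatever is sent before these passes is sent before $s$, and consists of item packets. Let $Z$ be the set of those items. Then $\sum_{j\in Z}l_j\leq Q$. The $43$rd packet of flow 2 starts no later than the $N$-th pass. It is preceded by $42$ packets of flow 2, at most $N$ packets of each item of $Z$, and at most $N-1$ packets of every other flow. So
$$M\leq42L+2(N-1)L+\sum_{j\in Z}l_j,$$
which forces $\sum_{j\in Z}l_j=Q$.
\end{proof}

\end{document}
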